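# RATE–DISTORTION DICTIONARIES WITHOUT A SURROGATE GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A codec dictionary keeps $k$ of the $M$ points on a rate–distortion frontier, subject to spacing constraints, and serves each of $N$ requests from the nearest point kept. Recent work optimizes an anchor-routed surrogate of this loss and bounds its additive regret. We optimize the deployed loss itself. If the frontier is convex, or if no request strictly dominates a candidate, we find an optimal dictionary in $O(M^2N+M^3(k^2+\log M))$ operations. On every frontier, we find a feasible $(1+\varepsilon)$-approximation deterministically, in time $2^{O(\varepsilon^{-1/2}\log^2(2/\varepsilon))}$ times a fixed polynomial. The best earlier dependence on $\varepsilon$, which comes from planar clustering without spacing constraints, is $2^{\widetilde O(1/\varepsilon)}$. We also show that a single concave corner makes selection NP-hard and, unless P = NP, rules out a fully polynomial approximation scheme.

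## 1 INTRODUCTION

A system that can store only a few frozen codecs must choose them before its requests arrive. Each codec is a point in the distortion–rate plane, each request is another point, and the system pays the squared distance from the request to the closest stored codec. The candidates are ordered along a frontier. The requests are not, and the codec closest to a request can lie far from where that order would place it.

The authors of (1) deal with this by fixing an *anchor* for each request, namely its nearest candidate, and letting the request use only the dictionary atoms that flank the anchor. Their main result (Theorem 2 and Corollary 1 there) is that this surrogate can be minimized in $O(M^2(N+k))$ time, and that its minimizer has true loss at most
$$\mathrm{OPT}+2\bar r\,\delta_{\max}+\delta_{\max}^2 .$$
Here $\bar r$ is the mean distance from a request to its anchor and $\delta_{\max}$ is the largest permitted spacing. More computation does not shrink this error, and it remains in their population guarantee however many requests are sampled.

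**Our approach: sweep across the frontier.** On any one line of slope $-1$, nearest-atom assignment is ordered. As the line moves upward, atoms drop out of that order one at a time, and the effect of each departure on the loss depends on only three atoms. This gives an exact dynamic program whenever order fails on only one side of the frontier. When it fails on both sides, we show that about $\varepsilon^{-1/2}$ atoms summarize what one stretch of the dictionary needs to know about another.

**Contributions.**

1. **An exact solver for the deployed loss.** We obtain zero regret in polynomial time on every convex frontier, and on any frontier whose candidates are not strictly dominated by a request (Theorem 2). For $N\ge M(k^2+\log M)$, the time bound has the same order as that of (1).
2. **A sharp certificate for anchor routing.** The algorithm of (1) has worst-case approximation ratio exactly 2 (Theorem 3).
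3. **Any accuracy on any frontier.** We give a deterministic approximation scheme that obeys the size and spacing constraints exactly, with exponent $\widetilde O(\varepsilon^{-1/2})$ (Theorem 4). It removes the surrogate term from the population guarantee (Corollary 1).
4. **The limit of exact selection.** The problem is NP-hard and W[1]-hard once convexity fails at one vertex (Theorem 5).

**Related Work.** Without spacing constraints, the problem is a case of discrete planar $k$-means. Polynomial algorithms are known when the requests are the frontier points themselves (2) and when the centers lie on a line (3). Tkachenko and Wang (4) treat domination and $k$-center problems for point sets in convex position. For a curved frontier and external requests, the best exact bound we know is the general planar one, $(M+N)^{O(\sqrt k)}$, due to Cohen-Addad et al. (5) and based on (6). The fastest planar approximation scheme we know takes $2^{\widetilde O(1/\varepsilon)}n\operatorname{polylog}n$ time on $n$ points (7), improving on (8). Driemel et al. (9) give a $k$-median scheme when only the candidates have low doubling dimension. These algorithms do not enforce spacing. Our scheme does, and it halves the power of $1/\varepsilon$ in the exponent of (7), at the price of a larger polynomial factor.

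Several of our tools are borrowed. Theorem 1 is a relative of inclusion–exclusion over Delaunay complexes (10), and its solver follows the pattern of polygon-triangulation recurrences (11). The approximation scheme uses shifted dissections (12), a fallback for badly cut clients (8), and Chan's deterministic shifts (13). Lemma 3 is a form of the square-root sampling of Dudley (14), also used in approximate Voronoi diagrams (15). Our reduction starts from the Grid Tiling encoding of Clique (16). Grid Tiling was used in (5) for planar clustering with penalties, whereas our candidates must lie on two convex arcs of one monotone chain.

## 2 FRONTIER AND THE SELECTION PROBLEM

We work in the normalized coordinates of (1), where the matching metric is Euclidean. The metric weights are part of the input. The frontier consists of atoms $P_i=(x_i,y_i)$, $0\le i<M$, with $x_i$ strictly increasing and $y_i$ strictly decreasing. Consequently
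$$\langle P_j-P_i,\;P_m-P_l\rangle\ge0\qquad\text{whenever } i\le j,\ l\le m. \tag{1}$$
The indices $1,\dots,M-2$ are *interior*. The allowed *transitions* are
$$\mathcal T=\{(i,j): i<j,\ \delta_{\min}\le\|P_i-P_j\|\le\delta_{\max}\}.$$
A dictionary is a set $S=\{s_1<\dots<s_k\}$ of $k\ge1$ interior indices. It belongs to the feasible class $\mathcal H_k$ if every step of its *path* $0,s_1,\dots,s_k,M-1$ lies in $\mathcal T$. We assume $\mathcal H_k\ne\varnothing$.

Requests $Q_1,\dots,Q_N\in\mathbb R^2$ have weights $w_n\ge0$. Put
$$f_n(i)=\|Q_n-P_i\|^2,\qquad L(S)=\sum_n w_n\min_{i\in S}f_n(i),\qquad \mathrm{OPT}=\min_{S\in\mathcal H_k}L(S).$$
Inputs are rational. Rescaling the weights changes no minimizer or ratio, so our constructions leave them unnormalized. Theorems 2 and 4 hold for any set $\mathcal T$ of increasing pairs.

## 3 EXACT DYNAMIC PROGRAMMING

Call a triple $i<l<j$ *bent* if $P_l$ lies strictly below the chord $P_iP_j$. The frontier is *convex* if every triple is bent or collinear. Request $n$ has a *peak* at the triple if $f_n(l)\ge\max\{f_n(i),f_n(j)\}$. An instance is *one-sided* if every interior triple at which some request has a peak is bent.

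**Proposition 1** (Two sources of one-sidedness)**.** *An instance is one-sided if either*

*(i) the frontier is convex, or*

*(ii) no request is strictly smaller than an interior atom in both coordinates.*

Condition (i) holds whenever each codec minimizes its own training Lagrangian $D+\beta_i\bar R$ among the candidates. Condition (ii) says that nobody asks for both less rate and less distortion than a trained codec delivers. It places no restriction on the frontier's shape.

The *height* of a point $(x,y)$ is $x+y$. Let $\eta_n$ be the height of $Q_n$. The height $\tau(i,l,j)$ of a bent triple is that of its circumcenter.

**Definition 1** (Peeling)**.** A *deletion* from a sorted list of indices removes the middle entry of a bent triple of consecutive entries. Its height is that of the triple. A *peeling* of $S$ is a sequence of deletions of nondecreasing height that starts from $S$ and leaves no bent consecutive triple.

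Define $g_n(i,j)=\min\{0,f_n(j)-f_n(i)\}$ and
$$U(i)=\sum_nw_nf_n(i),\qquad G_\tau(i,j)=\sum_{n:\,\eta_n\ge\tau}w_ng_n(i,j),\qquad G=G_{-\infty}.$$
For a bent triple of height $\tau$, let
$$C(i,l,j)=G_\tau(i,j)-G_\tau(i,l)-G_\tau(l,j).$$
None of these quantities depends on the dictionary.

**Theorem 1** (Exact decomposition of the deployed loss)**.** *Every dictionary has a peeling. In a one-sided instance, every peeling of $S$ satisfies*
$$L(S)=U(s_1)+\sum_{t=1}^{k-1}G(s_t,s_{t+1})+\sum_{\text{deletions }(i,l,j)}C(i,l,j). \tag{2}$$

**The solver.** The case $k=1$ is solved by enumeration, so let $k\ge2$. All table entries below are indexed by interior atoms. Set $W(i,j,1)=G(i,j)$ for $(i,j)\in\mathcal T$, and set all other entries of $W$ to $\infty$. Process the bent triples by increasing height, breaking ties by increasing $j-i$. At the triple $(i,l,j)$, for all $p,p'\ge1$ with $p+p'<k$, update
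$$W(i,j,p+p')\leftarrow\min\{W(i,j,p+p'),\ W(i,l,p)+W(l,j,p')+C(i,l,j)\}. \tag{3}$$
Let $U_0(l)=U(l)$ if $(0,l)\in\mathcal T$, and $U_0(l)=\infty$ otherwise. After all triples have been processed, compute
$$V(l,j,p)=\min\Big\{U_0(l)+W(l,j,p),\ \min_{\substack{i<l,\ (i,l,j)\text{ not bent}\\ 1\le p'<p}}\big[V(i,l,p')+W(l,j,p-p')\big]\Big\}. \tag{4}$$

**Theorem 2** (Exact optimization of the deployed loss)**.** *In a one-sided instance,*
$$\mathrm{OPT}=\min\{V(l,j,k-1): l<j,\ (j,M-1)\in\mathcal T\}.$$
*An optimal dictionary can be found with $O(M^2N+M^3(k^2+\log M))$ arithmetic operations and comparisons.*

Appendix A contains the proofs. They need no general-position assumption.

## 4 CERTIFIED NEAR-OPTIMALITY ON EVERY FRONTIER

Let $a_n$ be the smallest index minimizing $f_n$, and let $r_n=\|Q_n-P_{a_n}\|$. The surrogate $L_{\rm anchor}(S)$ of (1) takes the step $(i,j)$ of the path of $S$ with $i\le a_n<j$, or the last step if $a_n=M-1$. It charges request $n$ for the closer interior endpoint of that step.

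**Theorem 3** (Sharp certificate for anchor routing)**.** *Every minimizer $S$ of $L_{\rm anchor}$ over $\mathcal H_k$ satisfies*
$$L(S)\le\mathrm{OPT}+\sum_nw_n\min\{r_n^2,\ 2r_n\delta_{\max}+\delta_{\max}^2\}\le2\,\mathrm{OPT}.$$
*The factor 2 cannot be lowered, even for convex frontiers and $k=2$.*

The second entry of the minimum is the bound of (1). The first does not involve the spacing, so an algorithm can afford to leave a small fraction of the requests to anchor routing. This leads to the general result.

**Theorem 4** (Approximation scheme)**.** *For every instance and every $\varepsilon\in(0,1]$, a deterministic algorithm finds $S\in\mathcal H_k$ with*
$$L(S)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*Its running time is $2^{O(\varepsilon^{-1/2}\log^2(2/\varepsilon))}$ times a polynomial in the input length whose degree is an absolute constant.*

Both theorems are proved in Appendix B. Combined with the concentration argument used in (1), our algorithms give a population bound with no surrogate term.

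**Corollary 1** (Population guarantee)**.** *Let the requests be i.i.d., with weights $1/N$, and almost surely within distance $B$ of every atom. Let $L^{\rm pop}$ denote the expected loss. With probability at least $1-\alpha$, the output $S$ of Theorem 4 satisfies*
$$L^{\rm pop}(S)\le(1+\varepsilon)\min_{\mathcal H_k}L^{\rm pop}+(2+\varepsilon)e_N,\qquad e_N=B^2\sqrt{\frac{\log(2|\mathcal H_k|/\alpha)}{2N}}.$$
*If the sample is almost surely one-sided, the output of Theorem 2 satisfies this with $\varepsilon=0$.*

*Proof.* By Hoeffding's inequality and a union bound, $|L-L^{\rm pop}|\le e_N$ throughout $\mathcal H_k$ with probability at least $1-\alpha$. On that event, for a population minimizer $S'$,
$$L^{\rm pop}(S)\le L(S)+e_N\le(1+\varepsilon)L(S')+e_N\le(1+\varepsilon)\big(L^{\rm pop}(S')+e_N\big)+e_N.\qquad\square$$

## 5 THE LIMIT OF EXACT SELECTION

**Theorem 5** (One concave corner suffices for hardness)**.** *Dictionary selection is NP-hard, and W[1]-hard with parameter $k$, even with equal request weights, no spacing restrictions, and a frontier on which all consecutive triples but one are bent. Unless P = NP, these instances admit no $(1+\varepsilon)$-approximation in time polynomial in the input length and $1/\varepsilon$.*

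Thus, unless P = NP, the hypothesis of Theorem 2 cannot be dropped, and the dependence on $1/\varepsilon$ in Theorem 4 cannot be made polynomial. Appendix C gives the reduction.

## 6 CONCLUSION

The failure of ordered assignment does not force a surrogate objective. When the failure is confined to one side of the frontier, corrections on triples recover the deployed loss exactly. In general, exact selection is hard, but any fixed relative accuracy is attainable in polynomial time under the original constraints. These results are theoretical: we ran no experiments, and the constants in Theorem 4 are large. We do not know whether its exponent $\varepsilon^{-1/2}$ is best possible.

## A PEELING AND THE EXACT DYNAMIC PROGRAM

*Proof of Proposition 1.* (i) A triple that is not bent is collinear, with $P_l$ strictly between the other two points. Strict convexity of squared distance excludes a peak there.

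(ii) Suppose $Q$ has a peak at an interior triple $(i,l,j)$, and translate $P_l$ to the origin. Then $2\langle Q,P_i\rangle\ge\|P_i\|^2>0$, and likewise $\langle Q,P_j\rangle>0$. The coordinates of $P_i$ have signs $(-,+)$ and those of $P_j$ have signs $(+,-)$. Hence the coordinates of $Q$ are both positive or both negative, and the hypothesis excludes the second case. The chord $P_iP_j$ meets the diagonal at a point $(t,t)$, whose inner product with $Q$ is positive. Therefore $t>0$ and the triple is bent. □

### A.1 Bisectors and Peelings

Put $u_i=x_i-y_i$, which is strictly increasing, and $h_i=x_i+y_i$. For $i<j$ define
$$\sigma_{ij}=\frac{h_j-h_i}{u_j-u_i},\qquad b_{ij}(\eta)=\frac{u_i+u_j}{2}+\sigma_{ij}\Big(\frac{h_i+h_j}{2}-\eta\Big).$$
If $Q=(x,y)$ has $x-y=\xi$ and height $\eta$, expanding the squares gives
$$\|Q-P_j\|^2-\|Q-P_i\|^2=(u_j-u_i)\,\big(b_{ij}(\eta)-\xi\big). \tag{5}$$

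For $i<l<j$, the pair $(\sigma_{ij},b_{ij})$ is a strict convex combination of $(\sigma_{il},b_{il})$ and $(\sigma_{lj},b_{lj})$. The triple is bent exactly when $\sigma_{il}<\sigma_{lj}$. In that case $b_{lj}-b_{il}$ is strictly decreasing and vanishes at $\tau(i,l,j)$, where all three bisectors meet. Otherwise $b_{lj}-b_{il}$ is nondecreasing.

For a bent triple, equation 5 therefore gives
$$\begin{aligned}f_n(l)\ge\max\{f_n(i),f_n(j)\}&\ \Longrightarrow\ \eta_n\ge\tau(i,l,j),\\ f_n(l)<\min\{f_n(i),f_n(j)\}&\ \Longrightarrow\ \eta_n<\tau(i,l,j).\end{aligned} \tag{6}$$

**Lemma 1** (Peelings are greedy)**.** *(a) Repeatedly performing an available deletion of least height produces a peeling. (b) In every peeling, each deletion has least height among those available at that moment.*

*Proof.* (a) Let $(i,l,j)$ have least height $\tau$, and delete $l$. It suffices to show that a newly created bent triple has height at least $\tau$. By symmetry, consider the new triple $(i,j,m)$.

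We claim that $b_{jm}(\tau)\ge b_{lj}(\tau)$. If $(l,j,m)$ is bent, this follows from the minimality of $\tau$. Otherwise, let $\eta_0$ be the height of the midpoint of $P_lP_j$. By equation 1, this midpoint is strictly closer to $P_l$ than to $P_i$, and strictly closer to $P_j$ than to $P_m$. Thus
$$b_{il}(\eta_0)<b_{lj}(\eta_0)<b_{jm}(\eta_0).$$
The first inequality gives $\tau>\eta_0$. The second persists at $\tau$ because $b_{jm}-b_{lj}$ is nondecreasing. This proves the claim. Since $b_{ij}(\tau)=b_{lj}(\tau)$, we obtain $\tau(i,j,m)\ge\tau$.

(b) Call an entry *overdue* if it is the middle of a bent consecutive triple that is strictly lower than all remaining deletions. A violation of (b) gives an overdue entry $i$, say with triple $(m,i,l)$.

The next deletion, of height $\tau'$, cannot remove $i$. If it removes neither neighbor, $i$ stays overdue. If it removes $l$, from the triple $(i,l,j)$, then
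$$\sigma_{mi}<\sigma_{il}<\sigma_{ij},\qquad b_{ij}(\tau')=b_{il}(\tau')<b_{mi}(\tau').$$
So $(m,i,j)$ is bent and lower than $\tau'$, and $i$ stays overdue. Removal of the left neighbor is symmetric. The final list therefore contains a bent consecutive triple, a contradiction. □

*Proof of Theorem 1.* Existence is Lemma 1(a). Fix a peeling and a request $n$. Let $S_n$ be the list left after the deletions of height at most $\eta_n$. Its first entry is still $s_1$. The coefficient of $w_n$ on the right of equation 2 telescopes to
$$f_n(s_1)+\sum_{(i,j)\text{ consecutive in }S_n}g_n(i,j). \tag{7}$$

By equation 6, none of these deletions removes an entry strictly cheaper than both its neighbors. Hence $\min_{S_n}f_n=\min_Sf_n$.

Every bent consecutive triple of $S_n$ has height greater than $\eta_n$. This follows from Lemma 1(b) if deletions remain, and it is vacuous otherwise. By equation 6 and one-sidedness, request $n$ has no peak at any consecutive triple of $S_n$. So along $S_n$, a nondecreasing step of $f_n$ is followed only by increasing steps. The sum in equation 7 thus collects exactly the initial descent, and the whole expression equals $\min_{S_n}f_n$. Summing over $n$ with weights proves equation 2. □

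### A.2 Correctness and Complexity

*Proof of Theorem 2.* A *collapse* of $(i,j)$ with $p$ steps consists of a $p$-step path of allowed transitions from $i$ to $j$, together with deletions of nondecreasing height that leave only $i$ and $j$. Its cost is the sum of $G$ over the steps and of $C$ over the deletions.

*Step 1.* At all times, $W(i,j,p)$ is the least cost of a collapse that uses only processed triples. This holds initially. A collapse whose last deletion is $(i,l,j)$ splits into collapses of $(i,l)$ and $(l,j)$. Their triples are no higher and have smaller index span, so they are processed before $(i,l,j)$. Hence the collapses that become available when $(i,l,j)$ is processed are exactly those ending with it. Conversely, any two collapses of $(i,l)$ and $(l,j)$ that use earlier triples can be merged by height and followed by the deletion of $l$. Equation 3 therefore maintains the claim.

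*Step 2.* A feasible dictionary with a peeling determines:

- a final list $c_1<\dots<c_q$ with no bent consecutive triple and with $(0,c_1),(c_q,M-1)\in\mathcal T$;
- a collapse of each pair $(c_t,c_{t+1})$, with $k-1$ steps in total.

Conversely, such data give a feasible dictionary and, after merging the deletions by height, a peeling of it. By Theorem 1, its loss is $U(c_1)$ plus the costs of the collapses. Equation 4 minimizes this quantity by recording the last two entries of the final list and the number of steps used. Backtracking recovers the dictionary.

*Step 3.* Sorting the triples costs $O(M^3\log M)$, and locating the request heights among theirs costs $O(N\log M)$. We maintain the table $G_\tau$ as $\tau$ increases. Each request is added once and removed at most once, at total cost $O(M^2N)$. Each value of $C$ then takes constant time. Equations 3 and 4 take $O(M^3k^2)$ operations. □

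## B ANCHOR ROUTING AND THE APPROXIMATION SCHEME

### B.1 Locality

**Lemma 2** (Locality)**.** *Let $Q$ be a point, $a$ an index, and $r=\|Q-P_a\|$. Let $j$ lie weakly between $a$ and $m$.*

*(a) We have $\|Q-P_j\|^2\le\|Q-P_m\|^2+r^2$.*

*(b) If $\|Q-P_m\|\le\|Q-P_j\|$, then $\|P_m-P_j\|\le2r$.*

*(c) If $(i,i')$ is a step of the path of $S$ and $i\le a\le i'$, then some interior endpoint of that step has squared distance to $Q$ at most $\min_{s\in S}\|Q-P_s\|^2+r^2$.*

*Proof.* Put $e=P_m-P_j$. By equation 1,
$$\|Q-P_j\|^2-\|Q-P_m\|^2=2\langle Q-P_a,e\rangle-2\langle P_j-P_a,e\rangle-\|e\|^2\le2r\|e\|-\|e\|^2 .$$
The right side is at most $r^2$, and it is negative when $\|e\|>2r$. This proves (a) and (b).

For (c), let $m\in S$ be nearest to $Q$. Either $m\le i$ or $m\ge i'$. The corresponding endpoint is interior and lies between $a$ and $m$, so (a) applies. □

*Proof of Theorem 3.* For any feasible dictionary, the surrogate overcharges request $n$ by at most $r_n^2$, by Lemma 2(c). As observed in (1), monotonicity also places the routed atom within $\delta_{\max}$ of the anchor, so the overcharge is at most $(r_n+\delta_{\max})^2-r_n^2$. For an optimal dictionary $S^*$,
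$$L(S)\le L_{\rm anchor}(S)\le L_{\rm anchor}(S^*),$$
which gives the first inequality. The second follows from $\sum_nw_nr_n^2\le\mathrm{OPT}$.

For sharpness, take a small $t>0$, no spacing restrictions, and the convex frontier
$$(-t/2,1),\quad(0,0),\quad(t,-t^2),\quad(1,-t),\quad(2,-2t).$$
Place requests at $(1,1)$, $P_1$ and $P_2$, with weights $1$, $3/t^2$ and $1$. The first is anchored at $P_0$, so it is routed to the first deployed atom. The dictionaries $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have surrogate losses $2$, $2+t^2+t^4$ and at least $3$, respectively. The surrogate selects $\{1,2\}$. As $t\to0$, its true loss tends to 2, while that of $\{1,3\}$ tends to 1. □

### B.2 Thinning a Dictionary

**Lemma 3** (Few witnesses per square)**.** *Let $X\subset\mathbb R^2$ be finite, $\rho>0$ and $0<\gamma\le1$. Partition the plane into grid squares of side $\rho/4$. There is a subset $X_\rho\subseteq X$, with at most $4\lceil\gamma^{-1/2}\rceil$ points per square, that has the following property. If $\operatorname{dist}(Q,X)\ge\rho$ and $P\in X$, then some $P'\in X_\rho$ in the square of $P$ satisfies*
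$$\|Q-P'\|\le\|Q-P\|+\gamma\rho.$$

*Proof.* Fix a square $D$ that meets $X$, and let $D'$ be the concentric square of side $3\rho/4$. Consider one side of $D'$, say a horizontal one. Let $Z(t)$ be its point with abscissa $t$. Choose a point $P(t)\in X\cap D$ nearest to $Z(t)$, and let $x(t)$ be its abscissa. Then
$$0\le\|Z(t)-P(t')\|^2-\|Z(t)-P(t)\|^2\le2(t-t')\big(x(t)-x(t')\big). \tag{8}$$
Indeed, the right side is the sum of the middle expression and the same nonnegative expression with $t$ and $t'$ exchanged. In particular, $x(t)$ is nondecreasing.

The values $t+x(t)$ lie in an interval of length $\rho$. Split it into $\lceil\gamma^{-1/2}\rceil$ equal pieces. For each piece that is attained, choose one $t'$ attaining it and keep $P(t')$. If $t$ attains the same piece, then $|t-t'|+|x(t)-x(t')|\le\sqrt\gamma\,\rho$, so the right side of equation 8 is at most $\gamma\rho^2/2$. Both distances in that equation are at least $\rho/4$. Dividing by their sum gives
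$$\|Z(t)-P(t')\|\le\|Z(t)-P(t)\|+\gamma\rho .$$
Do this for all four sides and all squares.

Now let $P\in X\cap D$ and $\operatorname{dist}(Q,X)\ge\rho$. Every point of $D'$ is within $\rho/\sqrt2$ of $P$, so the segment $QP$ meets the boundary of $D'$ at some point $Z$. The point $P'$ kept for $Z$ satisfies
$$\|Q-P'\|\le\|Q-Z\|+\|Z-P\|+\gamma\rho=\|Q-P\|+\gamma\rho.\qquad\square$$

### B.3 The Algorithm

For the rest of Appendix B, $a_n$ is a nearest *interior* index and $r_n=\|Q_n-P_{a_n}\|$. If $r_n>0$, let the *scale* $\rho_n$ be the integer power of two with $\rho_n\le r_n<2\rho_n$. If $r_n=0$, put $\rho_n=0$.

Let $\gamma$ be the largest power of two not exceeding $\varepsilon/256$, and let $q=1+1/\gamma$, which is odd. Choose a power of two $\Lambda$ exceeding $u_{M-1}-u_0$ and every $\rho_n/\gamma^2$, where $u_i=x_i-y_i$ as before. Monotonicity gives
$$\|P_i-P_j\|\le|u_i-u_j|\le\sqrt2\,\|P_i-P_j\|. \tag{9}$$

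**Blocks.** Fix a shift $s\in\{0,\dots,q-1\}$. For a power of two $\lambda\le\Lambda$, a *$\lambda$-block* is a nonempty set of the form
$$\{i\text{ interior}: z\lambda\le u_i-s\Lambda/q<(z+1)\lambda\},\qquad z\in\mathbb Z.$$
Its atoms are less than $\lambda$ apart, by equation 9. Identify blocks that are equal as sets, and add the set of all interior indices as a root. There are at most two $\Lambda$-blocks, so inclusion organizes these sets into a binary tree. Its fewer than $2M$ nodes are index intervals, and its leaves are singletons.

If $r_n>0$, the *home* $I_n$ of request $n$ is the $\gamma\rho_n$-block containing $a_n$. Its *region* $R_n$ is the $\rho_n/\gamma^2$-block containing $a_n$. Its *targets* are the $\gamma\rho_n$-blocks in $R_n$ other than $I_n$. If $r_n=0$, the home is $\{a_n\}$ and there are no targets.

The *pool* of a node $I$ consists of all $J$ such that, for some $n$, $J$ is a target of $n$ and $I$ lies on the tree path from $I_n$ to $J$. A node *separates* $I_n$ from $J$ if it contains one and is disjoint from the other. Every node on that tree path either separates them or has a child that does.

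**Lemma 4** (Few scales per node)**.** *The requests whose home is separated from one of their targets by a given node have at most $3\log_2(1/\gamma)$ distinct scales. Every pool has at most $9\gamma^{-3}\log_2(1/\gamma)$ members.*

*Proof.* A separating node $I$ is not the root. Let $\lambda$ be the largest length for which $I$ is a $\lambda$-block. Since $I$ contains a $\gamma\rho_n$-block, $\lambda\ge\gamma\rho_n$. Since $I$ meets $R_n$ without containing it, $\lambda<\rho_n/\gamma^2$ and $I\subset R_n$. Hence $\gamma^2\lambda<\rho_n\le\lambda/\gamma$, which proves the first claim.

For each such scale, $R_n$ is determined by $I$ and contains at most $\gamma^{-3}$ blocks of length $\gamma\rho_n$. Applying this count to a node and its two children proves the second claim. □

**States.** Let $b=\lceil c_0\gamma^{-1/2}\log_2(1/\gamma)\rceil$, where $c_0$ is an absolute constant fixed below. A *state* of the node $I=\{p,\dots,p'\}$ consists of:

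- a transition $e^-=(i,j)\in\mathcal T$ with $i<p\le j$;
- a transition $e^+=(i',j')\in\mathcal T$ with $i'\le p'<j'$;
- a count $\ell\in\{0,\dots,k\}$;
- a set $\mathcal J_I$ of at most $b$ members of its pool, which are claimed to meet the dictionary.

An assignment of states to all nodes is *consistent* if it obeys three rules.

1. At a leaf $\{p\}$, either $e^-=e^+$ and $\ell=0$, or $e^-$ ends at $p$, $e^+$ starts at $p$, and $\ell=1$.
2. An internal node shares $e^-$ with its left child and $e^+$ with its right child. The left child's $e^+$ equals the right child's $e^-$. Counts add, and the root has count $k$.
3. If $J\in\mathcal J_I$ and $J\ne I$, then $J\in\mathcal J_{I'}$, where $I'$ is the next node on the tree path from $I$ to $J$. If $I\in\mathcal J_I$, then $I$ has positive count.

The *charge* $\widehat f_n$ depends only on the state of the home $I_n$. It is the least of the values $f_n(i)$, over the interior endpoints $i$ of $e^-$ and $e^+$, and the values $\max_{i\in J}f_n(i)$, over $J\in\mathcal J_{I_n}$. An empty minimum is $\infty$.

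The algorithm minimizes $\sum_nw_n\widehat f_n$ over all shifts and all consistent assignments. It returns the set of leaves with count 1.

### B.4 Proof of Theorem 4

*Step 1: running time.* By Lemma 4, each node has at most
$$M^4(k+1)\big(1+9\gamma^{-3}\log_2(1/\gamma)\big)^b=M^4(k+1)\,2^{O(\gamma^{-1/2}\log^2(1/\gamma))}$$
states. Each rule involves only a node and its children, or a node and its parent. We can therefore compute, bottom-up, the least charge in each subtree for each state of its root, by enumerating the states of the two children. There are $O(1/\varepsilon)$ shifts. The trees and pools are computable in time polynomial in the input length and $1/\varepsilon$.

*Step 2: charges bound the true loss.* Rule 2 assigns a single transition to each gap between adjacent indices. By rule 1, the transitions over successive gaps either coincide or join at a selected leaf. They thus form a path from $0$ to $M-1$ with $k$ interior vertices, so the output $S$ lies in $\mathcal H_k$. Following rule 3 along the tree shows that every claimed block meets $S$. Hence $\widehat f_n\ge\min_Sf_n$.

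It remains to exhibit a consistent assignment of total charge at most $(1+\varepsilon)\mathrm{OPT}$.

*Step 3: witnesses and a good shift.* Let $S^*$ be optimal, let $m_n\in S^*$ be nearest to $Q_n$, and put $d_n=\|Q_n-P_{m_n}\|\ge r_n$. Call $n$ *near* if $r_n^2>\gamma d_n^2$. Apply Lemma 3 to the atoms $X$ of $S^*$, once for each scale. Every near request obtains a *witness* $\omega_n\in S^*$ with
$$P_{\omega_n}\in X_{\rho_n},\qquad\|P_{\omega_n}-P_{m_n}\|<\rho_n,\qquad\|Q_n-P_{\omega_n}\|\le d_n+\gamma\rho_n. \tag{10}$$
Witnesses do not depend on the shift.

Call a near request *cut* if $\omega_n\notin R_n$. Put $\lambda=\rho_n/\gamma^2$. Since $d_n<2\rho_n/\sqrt\gamma$ and $\gamma\le1/256$, equation 9 gives
$$|u_{\omega_n}-u_{a_n}|\le\sqrt2\,(2d_n+\gamma\rho_n)<\frac{8\rho_n}{\sqrt\gamma}\le\frac{\rho_n}{2\gamma}\le\frac\lambda q .$$
The integer $\Lambda/\lambda$ is coprime to $q$. So, as $s$ varies, the offsets $s\Lambda/q$ run once through the multiples of $\lambda/q$ modulo $\lambda$. Each request is therefore cut for at most one shift. By averaging, we may fix a shift with
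$$\sum_{n\text{ cut}}w_nr_n^2\le\frac1q\sum_nw_nr_n^2\le\gamma\,\mathrm{OPT}. \tag{11}$$

*Step 4: the assignment.* Take the transitions and counts from $S^*$. Call $n$ *active* if it is near, is not cut, and has $I_n\cap S^*=\varnothing$. For active $n$, the $\gamma\rho_n$-block $J_n$ containing $\omega_n$ is a target. Put $J_n$ into $\mathcal J_I$ for every $I$ on the tree path from $I_n$ to $J_n$. All three rules hold, and we must check that $|\mathcal J_I|\le b$.

Suppose a node $I$ separates $I_n$ from $J_n$. Then one of its two boundary gaps lies between $a_n$ and $\omega_n$. By symmetry assume $a_n<\omega_n$. Let $j$ be the right endpoint of the transition over that gap, so that $j\in S^*$ and $a_n<j\le\omega_n$.

- If $m_n\ge j$, Lemma 2(b) and equation 10 give $\|P_{\omega_n}-P_j\|<\rho_n+2r_n<5\rho_n$.
- If $m_n<j$, monotonicity gives $\|P_{\omega_n}-P_j\|\le\|P_{\omega_n}-P_{m_n}\|<\rho_n$.

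Thus the witness lies within $5\rho_n$ of one of the four endpoints of the boundary transitions of $I$. These four disks meet $O(1)$ squares of side $\rho_n/4$. By Lemma 3, there are $O(\gamma^{-1/2})$ possible witnesses per scale. The witness and the scale determine $J_n$, and Lemma 4 bounds the number of scales. Summing over a node and its two children gives $|\mathcal J_I|=O(\gamma^{-1/2}\log(1/\gamma))$ with an absolute constant, which we take as $c_0$.

*Step 5: the total charge.* If $I_n$ meets $S^*$, the right endpoint of its transition $e^-$ lies in $I_n$. Then
$$\widehat f_n\le(r_n+\gamma\rho_n)^2\le(1+\gamma)^2d_n^2.$$
Otherwise $e^-$ spans the anchor, and Lemma 2(c) gives $\widehat f_n\le d_n^2+r_n^2$. There are three cases.

- If $n$ is not near, this is at most $(1+\gamma)d_n^2$.
- If $n$ is cut, its excess $r_n^2$ is counted in equation 11.
- If $n$ is active, the claim $J_n$ and equation 10 give $\widehat f_n\le(d_n+2\gamma\rho_n)^2\le(1+5\gamma)d_n^2$.

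The total charge is therefore at most $(1+6\gamma)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

## C HARDNESS WITH ONE CONCAVE CORNER

We prove Theorem 5 by reduction from Clique, which is NP-hard and W[1]-hard (16). Take a graph on $\{0,\dots,\nu-1\}$ with at least one edge, and a clique size $2\le\kappa\le\nu$.

### C.1 Two Noncrossing Families of Equations

For $1\le i,j\le\kappa$, let $\Sigma_{ij}$ consist of all pairs $(a,a)$ if $i=j$, and of all ordered adjacent pairs $(a,b)$ if $i\ne j$. Introduce the variables

- $A_{ij}\in\{0,\nu,\dots,(\nu-1)\nu\}$, for $1\le i\le\kappa$ and $0\le j\le\kappa$;
- $B_{ij}\in\{0,1,\dots,\nu-1\}$, for $0\le i\le\kappa$ and $1\le j\le\kappa$;
- $Z_{ij}\in\{-\nu a-b:(a,b)\in\Sigma_{ij}\}$, for $1\le i,j\le\kappa$.

For all $1\le i,j\le\kappa$, impose
$$\text{family 1: }A_{i,j-1}+B_{i-1,j}+Z_{ij}=0,\qquad\text{family 2: }A_{ij}+B_{ij}+Z_{ij}=0.$$
By uniqueness of base-$\nu$ digits, solutions correspond to choices $A_{ij}=\nu a_i$ and $B_{ij}=b_j$ with $(a_i,b_j)\in\Sigma_{ij}$ for all $i,j$. The diagonal forces $a_i=b_i$. So a solution exists exactly when the graph has a $\kappa$-clique.

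Let $E_s$ list the $A$- and $B$-variables with index sum $s$ by increasing key, where $A_{ij}$ has key $i$ and $B_{ij}$ has key $i+\frac12$. Let $F_s$ list the $Z_{ij}$ with $i+j=s$ by decreasing $i$. Number the variables $1,\dots,m$, where $m=3\kappa^2+2\kappa$, in the order
$$E_1,F_2,E_2,\dots,F_{2\kappa},E_{2\kappa}.$$

A *chord* of a family is a pair of variables that occur together in one of its equations. Chords of the same family do not cross in this order. Indeed, the equations with $i+j=s$ lie in the stretch $E_{s-1}F_s$ for family 1, and in $F_sE_s$ for family 2. For each family these stretches are disjoint. Of any two of its triples in the same stretch, one lies between two successive members of the other.

### C.2 An Objective Made of Squares and Minima

Make two copies of each variable $v$. The copy $z_{1v}$ has the original domain, and $z_{2v}$ has its negation. All values are integers in $[-Y,Y]$, where $Y=\nu^2$. The nonnegative integer
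$$\mathcal E(z)=\sum_{v=1}^m(z_{1v}+z_{2v})^2+\sum_{p=1}^2\ \sum_{\text{triples }T\text{ of family }p}\Big(\sum_{v\in T}z_{pv}\Big)^2$$
can be zero exactly when the clique exists.

Let $\theta$ range over the $4Y$ elements of $(\mathbb Z+\frac12)\cap(-2Y,2Y)$. For an integer $|d|\le2Y$, the midpoint rule is exact for $|d+\theta|$, so $\sum_\theta|d+\theta|=d^2+4Y^2$. Using $2\min\{a,b\}=a+b-|a-b|$, we obtain
$$2zz'+4Y^2=(z-2Y)^2+(z'-2Y)^2+2\sum_\theta\min\{z+\theta,z'\}$$
for all integers $z,z'\in[-Y,Y]$.

Apply this identity to every cross term of $\mathcal E$. For a known, polynomially bounded constant $C_1$, it writes $\mathcal E+C_1$ as a sum of polynomially many terms, say $N$ with repetitions, of three types:

- **(A)** $(z_{pv}-c)^2$ with $c\in\{0,2Y\}$, at least one for each $(p,v)$;
- **(B)** $\min\{z_{1v}+\theta,\ z_{2v}\}$;
- **(C)** $\min\{z_{pv}+\theta,\ z_{pv'}\}$, where $vv'$ is a chord of family $p$.

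### C.3 The Frontier

For a chord $e=vv'$, let $\ell_e(t)=(t-v)(v'-t)$. Put $\chi_p(t)=10mY\sum_e|\ell_e(t)|$, where the sum is over the chords of family $p$.

Fix such a chord $e=vv'$. Since chords do not cross, every other chord $e'$ of the family has a sign for which $\pm\ell_{e'}$ is nonnegative at both $v$ and $v'$. With these signs, let $q_e=10mY\sum_{e'\ne e}\pm\ell_{e'}$. This is an integer polynomial of degree at most 2, and
$$\chi_p-q_e=0\ \text{ at }v\text{ and }v',\qquad\chi_p-q_e\ge10mY\ \text{ at every other integer}. \tag{12}$$

We choose large integers $1/\delta$, $K$ and $1/\mu$, in that order. Every requirement below asks only that one of them exceed a fixed polynomial in $\nu$ and the earlier ones. All three can therefore be polynomially bounded.

*Arm* $p$ has a parameter $t=v+\delta z$ for each $v\in\{1,\dots,m\}$ and each value $z$ of $z_{pv}$. The parameters with a given $v$ form the *group* $(p,v)$. The arm also has the parameters $0$ and $m+1$, for which we take $v=t$ and $z=0$. Define
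$$\phi_p(t)=Kt^2-\chi_p(v)-z+\chi_p(0).$$
Then $\phi_p(0)=0$. Distinct parameters differ by at least $\delta$, so for large $K$ all first and second divided differences of $\phi_p$ are positive.

Place the atoms of arm 1 at $(-t,\mu\phi_1(t))$ and those of arm 2 at $(\mu\phi_2(t),-t)$. The arms share the origin and together form a strictly monotone frontier, whose two endpoints have $t=m+1$. Each arm is strictly convex, so every consecutive triple not centered at the origin is bent. Allow all transitions and set $k=2m$.

### C.4 The Requests

**Lemma 5** (One request per term)**.** *For each term there are a request $Q_n$, a positive integer weight $w_n$ and a constant $c_n$ such that the reduced cost $w_nf_n(i)-c_n$ has the following properties.*

*(i) On an atom with value $z$ in a group named by the term, it is within $1/(4N)$ of the corresponding expression $(z-c)^2$, $z+\theta$ or $z$.*

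*(ii) On every other interior atom, it is at least $1/(5\delta^2)$ for type (A), and at least $4Y$ for types (B) and (C).*

*Proof.* For types (A) and (C) we treat arm 1. Arm 2 is obtained by exchanging the coordinates. In types (A) and (B), the request, weight and constant do not depend on $\mu$. We therefore compute at $\mu=0$ and then take $\mu$ small, which moves each atom by at most $\mu\max\phi_p$.

*Type (A).* Take $Q=(-v-\delta c,0)$, $w=\delta^{-2}$ and $c_n=0$. The reduced cost on the named group is $(z-c)^2$. For small $\delta$, all other atoms are at distance at least $1/2$, so their reduced cost is at least $1/(4\delta^2)$.

*Type (B).* Put $\pi_2=v-\frac14$ and $\pi_1=\pi_2-\delta\theta/(4v)$. Take
$$Q=(-\pi_1,-\pi_2),\qquad w=2/\delta,\qquad c_n=w\big(\|Q\|^2+v^2-2\pi_2v\big).$$
With $s=t-v$, the reduced cost is $(2s^2+s)/\delta$ on arm 2, and $(2s^2+s)/\delta+\theta t/v$ on arm 1. On the named groups $s=\delta z$, which gives $z+O(\delta Y^2)$ and $z+\theta+O(\delta Y^2)$ respectively. Elsewhere $|s|\ge3/4$, so the reduced cost is at least $3/(8\delta)-2Y(m+1)$. Small $\delta$ gives both properties.

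*Type (C).* For the chord $e=vv'$, write
$$\psi(t)=-q_e(t)+\theta\,\frac{t-v'}{v-v'}=\psi_2t^2+\psi_1t+\psi_0 .$$
The coefficients are polynomially bounded independently of $\delta,K,\mu$, and $\psi_2$ is an integer. Take
$$w=K+\psi_2>0,\qquad Q=\Big(\frac{\psi_1}{2w},\ \frac1{2\mu w}\Big),\qquad c_n=w\|Q\|^2-\psi_0-\chi_1(0).$$
At the atom of arm 1 with parameter $t=v''+\delta z$, direct expansion gives the reduced cost
$$\psi(t)+\chi_1(v'')+z+w\mu^2\phi_1(t)^2 .$$
Choose $\delta$ so that $|\psi(t)-\psi(v'')|\le1/(8N)$, and later $\mu$ so that the last term is at most $1/(8N)$. By equation 12, the quantity $\psi(v'')+\chi_1(v'')+z$ equals $z+\theta$ for $v''=v$ and equals $z$ for $v''=v'$. For every other $v''\in\{0,\dots,m\}$, it is at least $10mY-2mY-Y\ge7Y$.

Finally, an atom $P$ of arm 2 with $t>0$ satisfies
$$w\big(\|Q-P\|^2-\|Q\|^2\big)\ge t/\mu-\psi_1\mu\phi_2(t)>0$$
for small $\mu$. It therefore costs more than the origin, which is the case $v''=0$. □

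*Proof of Theorem 5.* Put $C_0=C_1+\sum_nc_n$. Suppose $S$ has one atom in each of the $2m$ groups, with values $z$. The expressions in Lemma 5(i) are at most $9Y^2$ for type (A), and at most $3Y$ in absolute value for the other types. For small $\delta$, each request is thus served from a group named by its term, and
$$|L(S)-C_0-\mathcal E(z)|\le\tfrac14 .$$

Any other dictionary of size $2m$ misses a group. A type-(A) request for that group has reduced cost at least $1/(5\delta^2)$, and every reduced cost is at least $-4Y$. For small $\delta$,
$$L(S)\ge\sum_nc_n+\frac1{5\delta^2}-4YN\ge C_0+1 .$$

Hence $\mathrm{OPT}\le C_0+\frac14$ if the graph has a $\kappa$-clique, and $\mathrm{OPT}\ge C_0+\frac34$ otherwise.

The weights are polynomially bounded integers, so they can be replaced by repeated requests of unit weight. A translation makes all rates and distortions positive. The construction takes polynomial time and has $k=O(\kappa^2)$, which proves NP-hardness and W[1]-hardness. All coordinates, and hence all losses, are polynomially bounded. A $(1+\varepsilon)$-approximation with a suitable inverse-polynomial $\varepsilon$ would therefore distinguish the two cases, which proves the last assertion. □
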